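# On the Equivalence of Masked Diffusion Models and Padded Looped Transformers: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Svete and Sabharwal (2026) showed that masked diffusion models (MDMs) and padded looped transformers (PLTs) simulate each other step for step at finite precision and logarithmic width. Their harder direction passes the residual stream through discrete symbols with a dedicated dumping and reading mechanism. We give a simpler proof with the same bounds. Each output cell recomputes the vector it helps to store, so no dumping layer is needed, and a saturated softmax makes reading an exact sum. Both directions follow from two elementary lemmas, proved here from the definitions. The argument also covers non-Boolean residual streams.

## 1 Introduction

A model that reasons in parallel rounds needs somewhere to keep its intermediate results. A PLT keeps one vector per position. An MDM keeps only one symbol per position, since its activations are discarded after every denoising step. The main theorem of Svete and Sabharwal (2026, §3.1) says that this difference costs a factor of the model width in space and nothing in time. It is what lets expressivity results for looped transformers carry over to diffusion models.

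Their simulation of a PLT separates the positions that compute from the cells that store. One attention layer sends each vector out to its storage cells. Another returns a rounded average of those cells, from which a thresholding network recovers the vector, assuming it is Boolean. Further gadgets handle addressing, projection and decoding.

We keep their idea of storing each vector in a block of cells, but let the storage cells do the computing. This leads to three simplifications.

> **Takeaway 1** (Prop. C.2). Nothing has to be sent back to storage. All cells of a block compute the same new vector, and each prints its own part.

> **Takeaway 2** (Lem. B.1). Reading is a sum. When the numerator and denominator of the softmax both overflow, every selected position has weight exactly 1.

> **Takeaway 3** (Lem. B.2). Every remaining nonlinear operation is a lookup in a finite table, so one construction replaces the special-purpose networks.

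## 2 Preliminaries

We work in the model of Svete and Sabharwal (2026), whose arithmetic comes from Li et al. (2024). Our conventions on alphabets, noise and division by zero are discussed in §3.2 and §4.

### 2.1 Transformers

**Arithmetic.** Fix a precision $p\ge1$. Let $\delta=2^{-p}$ and $B=2^p-\delta$, and let $\mathbb F$ be the set of multiples of $\delta$ in $[-B,B]$. Every operation is rounded to the nearest element of $\mathbb F$, with ties going toward zero. Sums are accumulated from left to right and rounded after each addition. We set $0/0=0$.

Since $B\ge p+\frac12>(p+1)\ln2$, we have $e^{-B}<\delta/2$. Also $e^B>B$. After rounding, therefore,

$$\exp(-B)=0,\qquad \exp(0)=1,\qquad \exp(B)=B. \tag{1}$$

**Transformer families.** Let $N$ be the input length. A position $x$ holding the symbol $\sigma$ starts with the vector $h_x=e(\sigma)+\pi(x,N)\in\mathbb F^D$, where $e$ is the embedding and $\pi$ is the positional encoding (PE). Each of constantly many layers first adds the outputs of its attention heads to $h_x$. A head outputs

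$$\sum_y\frac{\exp\langle q_x,k_y\rangle}{\sum_{y'}\exp\langle q_x,k_{y'}\rangle}\,v_y,\qquad q_x=W_Qh_x,\quad k_y=W_Kh_y,\quad v_y=W_Vh_y. \tag{2}$$

The layer then adds the MLP output $\mathrm{ReLU}(W_2\,\mathrm{ReLU}(W_1h_x+b_1)+b_2)$. After the last layer, the logits $Eh_x$ are **decoded** to the most probable symbol of a fixed finite alphabet, with ties broken in a fixed order.

The width is $D=\Theta(\log N)$. Families are $\mathsf L$-uniform: the weights are logspace computable from $1^N$, and the PE from $1^N$ and $x$.

**Padded looped transformers.** A PLT divides its layers into an opening block $\mathcal A$, a looped block $\mathcal L$ and a closing block $\mathcal C$. On input $w\in\Sigma^N$, let $X$ be the matrix whose rows are the starting vectors of the padded string $w\,\square^P$. Define

$$H_0=\mathcal A(X),\qquad H_t=\mathcal L(H_{t-1}).$$

The answer after $T$ loops is the symbol decoded from the last row of $\mathcal C(H_T)$.

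### 2.2 Masked diffusion language models

An MDM consists of two transformers, a **planner** $U$ and a **predictor** $S$. It writes symbols from a fixed finite alphabet $\Gamma\supseteq\Sigma\cup\{\mathtt0,\mathtt1\}$, where $\mathtt0,\mathtt1\notin\Sigma$ mean reject and accept. It starts from $w\,\mathtt m^P$, where $\mathtt m\notin\Gamma$ is the mask. We call the last $P$ positions **cells**.

In one step, both transformers read the current string. Every cell at which $U$ outputs $\mathtt1$ receives the symbol that $S$ outputs there, even if the cell is already unmasked. The answer after $T$ steps is the symbol in the last cell.

## 3 Theoretical results

**Notation.** Let $T=T(N)\ge1$ be arbitrary and let $P=P(N)$ be polynomially bounded. The classes $\mathtt{MDM}[T,P]$ and $\mathtt{PLT}[T,P]$ contain the languages recognized with at most $T$ steps or loops and $P$ cells or padding symbols. All proofs are in Appendices B and C.

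### 3.1 MDMs and PLTs simulate each other step for step

**Theorem 3.1** (Svete and Sabharwal, 2026). *With $D$ the width of the simulated PLT,*

$$\mathtt{MDM}[T,P]\subseteq\mathtt{PLT}[T,P]\qquad\text{and}\qquad\mathtt{PLT}[T,P]\subseteq\mathtt{MDM}[T,(N+P)D].$$

*The first simulation also reproduces the run of a stochastic MDM when the PLT receives the same sampling noise.*

Since $D=\Theta(\log N)$, the classes agree once logarithmic factors in space are ignored.

**Corollary 3.2.** *For every $k\ge1$, $\mathtt{MDM}[T,\widetilde O(N^k)]=\mathtt{PLT}[T,\widetilde O(N^k)]$. Hence $\mathtt{MDM}[T,\mathrm{poly}(N)]=\mathtt{PLT}[T,\mathrm{poly}(N)]$.*

### 3.2 The alphabet affects only a constant factor

A general residual stream does not fit into $(N+P)D$ bits, so the exact cell count depends on a convention. The original proof uses $\Gamma=\Sigma\cup\{\mathtt0,\mathtt1\}$ and takes the stream to be Boolean. Theorem 3.1 allows any stream and finitely many work symbols. The same proof covers the original alphabet as well.

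**Corollary 3.3.** *With $\Gamma=\Sigma\cup\{\mathtt0,\mathtt1\}$, an MDM simulates a PLT in $T$ steps using*

1. *$(N+P)D$ cells if $H_1,\dots,H_T$ are always Boolean;*
2. *$(N+P)D'$ cells in general, where $D'=(2p+1)D+1$.*

Appending idle coordinates turns a PLT of width $D$ into one of width $D'=\Theta(\log N)$. Thus the inclusion between logarithmic-width classes needs neither work symbols nor Boolean streams.

## 4 Discussion

**What has been removed.** The two proofs divide the work as follows.

| Task | Svete and Sabharwal (2026) | This proof |
|---|---|---|
| Writing a vector | Dumping attention layer, then a projection network | No communication: each cell keeps its own part |
| Reading a vector | Rounded average, lower bound on its weights, thresholding | One exact sum |
| Addressing and hiding positions | Separate lemmas | Lem. B.1(i) |
| Argmax and projection | One network each | Instances of Lem. B.2 |

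Our constructions also spell out three points that the original leaves implicit: clearing the workspace between loops, applying the closing block, and placing the answer in the last cell. The cost of generic tables is a large constant in the simulator's width. The added layers still have only $O(\log N)$ hidden units.

**Noise.** Sampling noise is stored in $\mathbb F$ like every other number. As in the original, the language classes concern error-free recognition. A PLT that is correct for every noise value is correct with zero noise, so the second inclusion need only treat deterministic PLTs. Neither proof addresses output distributions in that direction.

**Division by zero.** The original treats this as an error that yields an incorrect value, and our choice $0/0=0$ is immaterial. If the given model never divides by zero, our simulators can do so only in stage 5 of Prop. C.2 at a step $t<T$. The result of that stage is never used.

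## 5 Conclusion

Apart from the attention of the simulated model, an MDM needs only one exchange between positions to carry out a PLT loop: the cells of each block pool their symbols. Everything else, in both directions of the equivalence, happens within a single position.

## References

- A. Giannou, S. Rajput, J. Sohn, K. Lee, J. D. Lee and D. Papailiopoulos. Looped transformers as programmable computers. *ICML*, 2023.
- H. Jiang, N. Haghtalab and L. Chen. Diffusion language models are provably optimal parallel samplers. arXiv:2512.25014, 2025.
- S. Lee, C. Hong, S. Kim, J. Lee, J. Park and D. Park. Looped diffusion language models. arXiv:2605.26106, 2026.
- Z. Li, H. Liu, D. Zhou and T. Ma. Chain of thought empowers transformers to solve inherently serial problems. *ICLR*, 2024.
- N. Saunshi, N. Dikkala, Z. Li, S. Kumar and S. J. Reddi. Reasoning with latent thoughts: On the power of looped transformers. *ICLR*, 2025.
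- R. E. Stearns, J. Hartmanis and P. M. Lewis. Hierarchies of memory limited computations. *Symposium on Switching Circuit Theory and Logical Design*, 1965.
- A. Svete, W. Merrill, R. Cotterell and A. Sabharwal. Revisiting padded transformer expressivity: Which architectural choices matter and which don't. *ICML*, 2026. arXiv:2605.30523.
- A. Svete and A. Sabharwal. On the reasoning abilities of masked diffusion language models. *ICLR*, 2026. arXiv:2510.13117.
- G. Weiss, Y. Goldberg and E. Yahav. Thinking like transformers. *ICML*, 2021.
- J. Zhang, C. Liang, H. Jiang, B. Yuan and J. Zhang. Revision provably reduces sequential computation in diffusion language models. arXiv:2612.19053, 2026.

## A Related work

Svete and Sabharwal (2026) give the only earlier proof of Theorem 3.1 that we know of. From it we take the blockwise storage, the use of separate coordinates for the cells of a block, and the planner that selects every cell. We also follow their outline for the first inclusion and their device of subtracting $B$ twice to hide a position. Their reading layer already has a saturated denominator; we saturate the numerator too.

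Li et al. (2024) use (1) and saturating inner products to match binary addresses. Lookup by ReLU equality tests is folklore, and our test resembles the argmax network of Saunshi et al. (2025). Describing transformers as programs follows Weiss et al. (2021) and Giannou et al. (2023). Packing two values into one symbol is classical tape compression (Stearns et al., 1965).

Jiang et al. (2025) simulate circuits by overwriting one layer per denoising step, with predictors that are themselves circuits. Zhang et al. (2026) realize $\mathsf{AC}^0$ denoising steps with transformers of polynomial width. Svete et al. (2026) characterize polynomially padded PLTs by circuit classes. These results do not give the step and cell counts of Theorem 3.1 at logarithmic width. Lee et al. (2026) use the equivalence as background for looped denoisers.

## B Theoretical gadgets

A **register** is a block of consecutive coordinates. It starts at zero unless the embedding or the PE fills it. To **run** given layers on a register, extend their weights by zeros. Zero terms do not change a rounded sum, so the layers behave exactly as before and leave other registers alone. We add idle coordinates whenever queries and keys need more room.

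A **label** is a logspace-computable string of $O(\log N)$ bits attached to each position. Our PEs contain the constant 1 and every label we use, together with its bitwise complement. The binary position is always one of the labels.

**Lemma B.1** (Restricting and summing). *Let $a$ and $b$ be labels of equal length.*

*(i) Any head can be modified so that, at every position $x$, both sums in (2) range only over the positions $y$ with $b(y)=a(x)$.*

*(ii) For any matrix $W$, one layer can add $\sum_{y:\,a(y)=a(x)}Wh_y$ to every $h_x$.*

*Proof.* (i) Write $a=a(x)$ and $b=b(y)$, with bars for complements. Append $-B\cdot(a,\bar a,a,\bar a)$ to the query and $(\bar b,b,\bar b,b)$ to the key. Each new term of the inner product is $0$ or $-B$.

If $a=b$, all new terms are $0$ and the score is unchanged. Otherwise at least two are $-B$. The old score is at most $B$, so the running sum reaches $-B$ and stays there. By (1), $y$ then contributes zero to both sums.

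(ii) Take a head with constant score $B$ and values $Wh_y$, and apply (i) with $b=a$. Every remaining numerator is $\exp(B)=B$. The denominator is a nonempty sum of copies of $B$, which rounds to $B$. Every remaining weight is therefore $B/B=1$. Set the MLP to zero. ∎

Taking $a(x)$ to be the binary position in (ii) gives the **linear update** $h_x\leftarrow h_x+Wh_x$.

**Lemma B.2** (Lookup). *Let $J$ be a set of $O(\log N)$ coordinates outside the PE. For each $c\in J$, let $I_c$ be a set of $O(1)$ coordinates and let $f_c\colon\mathbb F^{I_c}\to\mathbb F$ be any function. Three layers perform the simultaneous assignments $h_c\leftarrow f_c(h|_{I_c})$ at every position. They use $O(\log N)$ scratch coordinates, which start and end at zero.*

*Proof.* For each $c\in J$ and $v\in\mathbb F^{I_c}$, the first layer's MLP writes the scratch value

$$z_{c,v}=\mathrm{ReLU}\Big(1-2^p\sum_{d\in I_c}\big(\mathrm{ReLU}(h_d-v_d)+\mathrm{ReLU}(v_d-h_d)\big)\Big).$$

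The factor $2^p$ is implemented by $2^p$ copies of each hidden unit, each with outgoing weight $-1$. If $h|_{I_c}=v$, all these units vanish and $z_{c,v}=1$. Otherwise one of them is at least $\delta$, and $z_{c,v}=0$.

Two linear updates follow. The first adds $-h_c$ to each $h_c$ with $c\in J$. The second adds $\sum_v f_c(v)z_{c,v}$ to $h_c$ and $-z_{c,v}$ to $z_{c,v}$. This sum has at most one nonzero term, so it is exact. ∎

Symbols are stored as one-hot vectors of constant length, so a lookup can read and write them. It can also decode logits, since there are only constantly many.

Suppose that a register is one-hot and that each of its coordinates stands for a symbol. To **print** it, let the column of $E$ for each coordinate be $0$ at that symbol and $-B$ elsewhere, and let all other columns be zero. By (1), the indicated symbol gets probability 1.

## C Proofs

### C.1 Proofs of results in §3.1

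**Proposition C.1** (PLTs simulate MDMs). $\mathtt{MDM}[T,P]\subseteq\mathtt{PLT}[T,P]$.

*Proof.* The PLT's embedding puts the symbol at position $x$ into a register $\sigma$, reading $\square$ as $\mathtt m$. Its PE contains the PEs $\pi_U,\pi_S$ of the planner and predictor and the bit $[x>N]$. The opening and closing blocks are the identity. The looped block has two stages.

1. For each $R\in\{U,S\}$, set registers $u_R\leftarrow e_R(\sigma)+\pi_R(x,N)$ and $\lambda_R\leftarrow0$ by a lookup. Run the layers of $R$ on $u_R$. Add the logits $E_Ru_R$ to $\lambda_R$ by a linear update.
2. If $x>N$ and $\lambda_U$ decodes to $\mathtt1$, replace $\sigma$ by the symbol decoded from $\lambda_S$. This is one lookup.

Stage 1 overwrites the workspace left by the previous loop, so each loop performs exactly one MDM step on the string held in $\sigma$. After $T$ loops, print $\sigma$.

For a stochastic MDM, each Gumbel-max sample is a function of constantly many logits and noise values. The lookup in stage 2 then also reads the PLT's noise coordinates, and equal noise gives equal runs. ∎

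**Proposition C.2** (MDMs simulate PLTs). $\mathtt{PLT}[T,P]\subseteq\mathtt{MDM}[T,(N+P)D]$.

*Proof.* Assume $D\ge2$; short inputs are treated below. Let $\Gamma=\Sigma\cup\{\mathtt0,\mathtt1\}\cup\mathbb F^2$ and $K=D-1$. The **code** of a row $h\in\mathbb F^D$ is the string of $K$ symbols

$$(h_1,h_2)\,(h_3,h_4)\cdots(h_{2K-1},h_{2K}),$$

where $h_d=0$ for $d>D$. It determines $h$ because $2K\ge D$.

*Layout.* Cut the cells into $N+P$ consecutive blocks of length $K+1$. **Group** $i$ consists of the $i$th block, whose cells have indices $1,\dots,K+1$, and, if $i\le N$, of input position $i$, which has index $0$. The cell of index $K+1$ is the group's **leader**.

The PE of a position with group $i$ and index $j$ contains $i$ in binary, $j$ in one-hot form, and the PLT's encoding $\pi(i,N)$. The planner always prints $\mathtt1$. We construct a predictor with the following invariant.

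> After step $t\ge1$, cells $1,\dots,K$ of group $i$ hold the code of row $i$ of $H_t$. The leader holds $\mathtt1$ if row $i$ of $\mathcal C(H_t)$ decodes to $\mathtt1$, and $\mathtt0$ otherwise.

The last cell is the leader of group $N+P$, so the invariant at $t=T$ proves the proposition.

*Running the PLT.* All PLT layers are run on one register $u\in\mathbb F^D$, with attention restricted to the leaders. This is Lem. B.1(i) with $a=1$ and $b=[j=K+1]$.

Suppose that, for every $i$, all members of group $i$ hold row $i$ of a matrix $H$ in $u$. The leaders then present the keys and values of $H$ once each and in their original order, and every member of group $i$ presents the query of row $i$. After a layer $\tau$, all members of group $i$ therefore hold row $i$ of $\tau(H)$, with exactly the PLT's rounding.

*The predictor.* It uses two more registers, $r$ and $s$. Each has **slots** $0,\dots,K+1$, and a slot is either zero or holds a symbol of $\Gamma\cup\{\mathtt m\}$. A position with group $i$ and index $j$ proceeds as follows.

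1. Put its own symbol into slot $j$ of $r$. By Lem. B.1(ii), add the sum of $r$ over the group to $s$.
2. Set $u\leftarrow e(\sigma)+\pi(i,N)$, where $\sigma$ is the symbol in slot $0$ of $s$, or $\square$ if that slot is zero. Run $\mathcal A$.
3. Unless slot $1$ of $s$ holds $\mathtt m$, overwrite $u$ with the row coded in slots $1,\dots,K$ of $s$.
4. Run $\mathcal L$. Overwrite slots $1,\dots,K$ of $s$ with the code of $u$.
5. Run $\mathcal C$ and compute the logits $Eu$ in a fresh register by a linear update. Overwrite slot $K+1$ of $s$ with $\mathtt1$ if they decode to $\mathtt1$, and with $\mathtt0$ otherwise.
6. Set every slot of $s$ except slot $j$ to zero, and print $s$.

Apart from the group sum, the linear update and the PLT's layers, every assigned coordinate depends on $O(1)$ coordinates. In stages 1 and 6, for example, a slot consults only its own bit of the one-hot index. All these assignments are therefore lookups.

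*Correctness.* Consider step $t$. The members of a group fill different slots of $r$, so after stage 1 each of them has all the group's symbols in $s$. After stage 2, each has row $i$ of $H_0$ in $u$.

If $t=1$, the cells are masked and stage 3 does nothing. If $t>1$, the invariant for $t-1$ shows that stage 3 loads row $i$ of $H_{t-1}$. In both cases $u$ now holds row $i$ of $H_{t-1}$.

Stages 4 and 5 thus fill slots $1,\dots,K+1$ with the symbols required by the invariant for $t$. In stage 6, each cell prints its own. ∎

**Size and uniformity.** Both constructions have constantly many layers and constantly many registers of size $O(\log N)$. Every weight is a given weight, a fixed constant, or an entry of a constant-size table computed from given weights. Its location is found by arithmetic on $O(\log N)$-bit indices. The PEs need only the given PEs, comparisons and division with remainder on such indices. Both families are therefore $\mathsf L$-uniform and of logarithmic width.

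**Short inputs.** Since $D=\Theta(\log N)$, any fixed lower bound on $D$ fails for only finitely many $N$. For each such $N$, give the input positions distinct slots and sum over all positions by Lem. B.1(ii). One lookup then produces the answer, and every cell prints it. This completes the proof of Theorem 3.1.

*Proof of Corollary 3.2.* If $P=\widetilde O(N^k)$ with $k\ge1$, then $(N+P)D=\widetilde O(N^k)$. Apply both inclusions. ∎

### C.2 Proofs of results in §3.2

*Proof of Corollary 3.3.* The proof of Prop. C.2 uses only that encoding and decoding the rows of $H_1,\dots,H_T$ are lookups. For such a code of length $K$, it gives $(N+P)(K+1)$ cells.

1. Since $|\Gamma|\ge3$ and $3^2\ge2^3$, we can code each three consecutive Boolean coordinates by two symbols. For $D\ge7$, this takes $2\lceil D/3\rceil\le D-1$ symbols. Pad the code to length $K=D-1$, and treat smaller $D$ as short inputs.
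2. Since $|\mathbb F|<2^{2p+1}$, we can code each coordinate by $2p+1$ symbols from $\{\mathtt0,\mathtt1\}$. This gives $K=(2p+1)D$. ∎
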